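\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\X}{\mathcal X}
\newcommand{\A}{\mathcal A}
\newcommand{\F}{\mathcal F}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Hk}{\mathcal H_\kappa}
\newcommand{\ucb}{\overline f}
\newcommand{\lcb}{\underline f}
\DeclareMathOperator{\SubOpt}{SubOpt}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{Kernelized Offline Contextual Dueling Bandits\\ via Bessel's Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learner that pays for each pairwise comparison can benefit from choosing the contexts in which comparisons are made. Mehta et al.\ (2023) proposed the Borda-AE algorithm for this task and bounded its suboptimality uniformly over contexts. Their proof imports a self-normalized concentration theorem for kernel regression. In this work, we give a complete proof of about one page. A single Gram--Schmidt orthogonalization supplies all of the linear algebra, and convexity of the square reduces the probability to Hoeffding's lemma for a coin toss and Ville's inequality. The algorithm and its exploration bonus are unchanged. We also show by counterexample that our two conventions, on the ridge parameter and on the implied constant, are necessary for the original statement to hold.
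\end{abstract}

\section{Introduction}

People often find it easier to pick the better of two options than to score either one, and many learning systems are therefore trained on comparisons. When these are gathered before deployment, the learner may decide which situations to ask about, and only the quality of its final policy matters.

\citet{mehta2023} formalized this as the \emph{offline contextual dueling bandit}. Their main result, Theorem~4.1, states that after $T$ comparisons their algorithm Borda-AE has, with probability $1-\delta$, suboptimality
\[
O\left(\frac{L_1}{\sqrt T}\Big(B+\Phi_T\sqrt{\log(1/\delta)}\Big)\right)
\]
in every context. Here $B$ bounds a kernel norm, $\Phi_T$ is the maximum information gain, and $L_1$ converts gaps in winning probability into gaps in reward. Their argument is a chain of inequalities resting on two cited lemmas. Most of the difficulty lies in the first of these, a confidence band for kernel ridge regression (KRR) that holds at all points and times under adaptive sampling.

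Here, we prove the theorem without importing either lemma. We give each observation its own noise coordinate and orthogonalize the resulting vectors. Bessel's inequality then bounds the normalized error at \emph{every} point by one scalar sum. Since the outcome of a duel is always at distance $1/2$ from $1/2$, convexity bounds this sum by the information gain plus the amount by which a forecaster beats the true winning probabilities in squared loss. That amount is unlikely to be large.

\section{Related Work}

\paragraph{Offline Contextual Dueling Bandits}
Borda-AE combines the choice of contexts studied by \citet{char2019}, the Borda reduction of \citet{xu2020}, and the sampling rule of \citet{li2023}. The follow-up by \citet{mehta2023b} states the same theorem with the same proof strategy. The short comparison of optimistic and pessimistic values in \eqref{eq:sandwich} below is due to \citet{li2023} and \citet{mehta2023}. We keep it and replace the machinery beneath it.

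\paragraph{Confidence Bounds for Kernel Regression}
The band used by \citet{mehta2023} comes from \citet{chowdhury2017}. Like the bounds of \citet{abbasi2011}, \citet{whitehouse2023} and \citet{flynn2025}, it rests on Gaussian mixtures of supermartingales. Another approach, used by \citet{dani2008}, follows the error one round at a time.

The simplest earlier proof we know is of the second kind \citep[Lemma~C.2]{maran2026}. It studies $\langle S_t,V_t^{-1}S_t\rangle$, where $S_t$ is a Hilbert-space-valued martingale and $V_t$ is the regularized covariance operator. Table~\ref{tab:compare} lists what is needed to reach the theorem by that route and by ours. Part of our saving comes from using bounded labels, which every duel provides, where that proof treats general sub-Gaussian noise. Our confidence radius is not new: it equals the closed-form radius of \citet{flynn2025} for $1/2$-sub-Gaussian noise.

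\begin{table}[t]
\centering\small
\begin{tabular}{@{}p{0.19\linewidth}p{0.43\linewidth}p{0.30\linewidth}@{}}
\toprule
Task & Operator recursion & This paper\\
\midrule
Pointwise error & Rewrite the KRR formulas using $V_t$, split bias from noise, and bound each & Bessel's inequality\\[2pt]
Sum over rounds & Rank-one update of $V_t^{-1}$ & The same use of Bessel\\[2pt]
Information gain & Rank-one determinant identity for $V_t$ & Lengths of the same vectors\\[2pt]
Concentration & Exponential moment of a quadratic in the noise, then Ville's inequality & Convexity and Hoeffding's lemma, then Ville's inequality\\
\bottomrule
\end{tabular}
\caption{Ingredients of a complete proof of Theorem~\ref{thm:main}, apart from the shared step \eqref{eq:sandwich}.}
\label{tab:compare}
\end{table}

\paragraph{Online Regression}
Our ingredients have classical sources. Orthogonalizing noisy observations is the innovations method \citep{kailath1968}, and absorbing the noise into the kernel is standard \citep{kanagawa2018}. Lemma~\ref{lem:bessel} can also be derived from the identities of \citet{zhdanov2011}, who use the same weights $u_i$ and $1-u_i$ to analyze clipped ridge regression. Our forecast $q_i$ is that of \citet{vovk2001} and \citet{azoury2001}, shrunk toward $1/2$ instead of $0$. Obtaining confidence sets from a forecaster through a scalar supermartingale goes back to \citet{abbasi2012}; see also \citet{clerico2025} and \citet[Section~5]{chen2026}. Those reductions take a regret bound as input and return a set of parameters. Our contribution is the direct route, in which one use of Bessel's inequality does the work of both the regret calculation and the passage to pointwise intervals.

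\section{Problem Setting}

We work in the model of \citet{mehta2023}. There is a context space $\X$, an action space $\A$ with uniform distribution $U(\A)$, an unknown reward $r:\X\times\A\to\R$, and a link function $\rho:\R\to[0,1]$. In round $t$ the learner picks a context $x_t$ and two actions $a_t,a_t'$. It observes $R_t\in\{0,1\}$, which equals $1$ with conditional probability $\rho(r(x_t,a_t)-r(x_t,a_t'))$. A policy $\pi:\X\to\A$ is judged by its worst context:
\[
\SubOpt(\pi)=\sup_{x\in\X}\Big(\max_{a\in\A}r(x,a)-r(x,\pi(x))\Big).
\]
The \emph{contextual Borda function} is the chance of beating a random opponent,
\[
f_r(x,a)=\E_{a'\sim U(\A)}\big[\rho(r(x,a)-r(x,a'))\big]\in[0,1].
\]

\begin{assumption}\label{ass:norm}
The function $f_r$ lies in the reproducing kernel Hilbert space $\Hk$ of a positive semidefinite kernel $\kappa$ on $\X\times\A$, and $\|f_r\|_\kappa\le B$ for a known $B$.
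\end{assumption}

\begin{assumption}\label{ass:gap}
For all $x$ and $a$, we have $\max_b r(x,b)-r(x,a)\le L_1\big(\max_b f_r(x,b)-f_r(x,a)\big)$.
\end{assumption}

The original paper also assumes $\|r\|_\kappa\le B$, which we will not need. As it does, we take all displayed maxima to be attained and all selections to be measurable.

\section{Method and Analysis}

We first recall Borda-AE and then state its guarantee.

\subsection{Estimating the Contextual Borda Function}

Write $z_i=(x_i,a_i)$. From the data preceding round $t$, form $K_t=[\kappa(z_i,z_j)]_{i,j<t}$, $k_t(z)=[\kappa(z_i,z)]_{i<t}$ and $R_{<t}=[R_i]_{i<t}$. KRR with ridge parameter $\eta^2>0$ gives
\begin{equation}\label{eq:krr}
\begin{aligned}
\mu_t(z)&=k_t(z)^\top(K_t+\eta^2I)^{-1}R_{<t},\\
\sigma_t^2(z)&=\kappa(z,z)-k_t(z)^\top(K_t+\eta^2I)^{-1}k_t(z).
\end{aligned}
\end{equation}
For a bonus $\beta_t$, the confidence bounds are $\ucb_t=\mu_t+\beta_t\sigma_t$ and $\lcb_t=\mu_t-\beta_t\sigma_t$.

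\subsection{Selecting Contexts and Actions}

The first $n_0\ge0$ points $z_t$ are drawn uniformly. In each later round, Borda-AE chooses
\begin{equation}\label{eq:select}
x_t\in\argmax_{x}\Big(\max_a\ucb_t(x,a)-\max_a\lcb_t(x,a)\Big),
\qquad a_t\in\argmax_a\ucb_t(x_t,a).
\end{equation}
The opponent $a_t'$ is always a fresh draw from $U(\A)$. The final policy is
\begin{equation}\label{eq:policy}
\hat\pi_T(x)\in\argmax_a\,\max_{t\le T}\lcb_t(x,a).
\end{equation}

\subsection{Bounding the Suboptimality of Borda-AE}

The maximum information gain is the largest mutual information between a Gaussian process with covariance $\kappa$ and $t$ evaluations of it under $N(0,\eta^2)$ noise. Explicitly,
\begin{equation}\label{eq:phi}
\Phi_t=\sup_{w_1,\dots,w_t\in\X\times\A}\ \tfrac12\log\det\big(I+\eta^{-2}[\kappa(w_i,w_j)]_{i,j\le t}\big).
\end{equation}
Points may repeat here, as they may in the algorithm. The sequence $\Phi_t$ is nondecreasing.

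\begin{theorem}[{\citealp[Theorem~4.1]{mehta2023}, with explicit constants}]\label{thm:main}
Let Assumptions~\ref{ass:norm} and~\ref{ass:gap} hold, and let $\eta^2\ge1/2$, $\delta\in(0,1)$ and $T>n_0$. With the bonus
\begin{equation}\label{eq:beta}
\beta_t=2B+\sqrt{2\Phi_t+1+\log(2/\delta)},
\end{equation}
the output of Borda-AE satisfies, with probability at least $1-\delta$,
\begin{equation}\label{eq:explicit}
\SubOpt(\hat\pi_T)\le L_1\sqrt{\frac{2\Phi_T\,(1+4\eta^2\beta_T^2)}{T-n_0}}.
\end{equation}
On the same event, for $T\ge2n_0$ and $\delta\le1/2$,
\begin{equation}\label{eq:rate}
\SubOpt(\hat\pi_T)\le O\left(\frac{L_1}{\sqrt T}\Big(B+\Phi_T\sqrt{\log(1/\delta)}\Big)\right),
\end{equation}
where the implied constant is a universal multiple of $\eta(1+B)$.
\end{theorem}

\paragraph{Proof Sketch.}
The proof revolves around the numbers $u_t=\sigma_t^2(z_t)/(\eta^2+\sigma_t^2(z_t))$. Gram--Schmidt shows that they sum to at most $2\Phi_T$. Bessel's inequality and a scalar supermartingale bound the squared width needed for a valid band by $B^2+\eta^{-2}\big(\frac14\sum_iu_i+\frac12\log\frac1\delta\big)$. When the band is valid, the squared Borda gap of $\hat\pi_T$ is at most $(1+4\eta^2\beta_T^2)u_t$ for every $t>n_0$, and we average over $t$. Appendix~\ref{app:proof} gives the full proof.

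\paragraph{Relation to the Original Statement.}
The original statement specifies neither the ridge parameter nor what the implied constant depends on. The band it cites uses $\eta^2=1+2/T$, which our range includes. Its proof produces a term $B\sqrt{\Phi_T}$ that is absorbed in the last line, so its constant depends on $B$, as ours does. Appendix~\ref{app:sharp} shows that neither point can be avoided: the statement is false for every $\eta^2<1/2$, and it is false with a universal constant.

The explicit bound loses nothing either. The original proof treats all rounds as adaptive and reaches $L_1\sqrt{8\beta_T^2\Phi_T/(T\log(1+\eta^{-2}))}$. For $n_0=0$, the bound \eqref{eq:explicit} is no larger, because $\beta_T\ge1$ and $\eta^2+\frac14\le\sqrt{\eta^4+\eta^2}\le1/\log(1+\eta^{-2})$.

\paragraph{Concrete Performance Bounds.}
On a compact subset of $\R^d$, we have $\Phi_T=O(d\log T)$ for the linear kernel and $\Phi_T=O(\log^{d+1}T)$ for the squared exponential kernel \citep{srinivas2010}. With $B$, $\eta$ and $\delta$ fixed, the suboptimality is therefore $O(L_1d\log T/\sqrt T)$ and $O(L_1\log^{d+1}T/\sqrt T)$, respectively, as in the original paper.

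\section{Conclusion and Future Work}

The guarantee for Borda-AE follows from one orthogonalization and one scalar supermartingale. The proof uses the dueling structure only to obtain labels in $[0,1]$ with conditional mean $f_r$, so it also applies to other opponent distributions fixed in advance, under the corresponding assumptions. We have not improved the dependence on $\Phi_T$. Doing so may require a closer look at the rule \eqref{eq:select}, since \citet{hu2026} show, for Gaussian noise, that some kernels and adaptive designs force a confidence width of order $\sqrt{\Phi_T}$.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:proof}

We use three textbook facts.
\begin{itemize}
\item \emph{Bessel's inequality.} If the $g_j$ are nonzero and pairwise orthogonal, then $\sum_j\langle\theta,g_j\rangle^2/\|g_j\|^2\le\|\theta\|^2$ for every vector $\theta$.
\item \emph{Hoeffding's lemma} \citep{hoeffding1963}. If $R\in[0,1]$ has mean $p$, then $\E e^{\lambda(R-p)}\le e^{\lambda^2/8}$ for all real $\lambda$.
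\item \emph{Ville's inequality} \citep{ville1939}. A nonnegative supermartingale started at $1$ ever exceeds $1/\delta$ with probability at most $\delta$.
\end{itemize}
Throughout, we abbreviate
\[
p_i=f_r(z_i),\qquad m_i=\mu_i(z_i),\qquad s_i=\sigma_i(z_i),\qquad u_i=\frac{s_i^2}{\eta^2+s_i^2}\in[0,1).
\]
Both lemmas below hold for every $\eta>0$. The first is deterministic.

\begin{lemma}\label{lem:bessel}
For all $t\le T$ we have $\sum_{i\le t}u_i\le2\Phi_t$, and for all $z\in\X\times\A$,
\begin{equation}\label{eq:bessel}
(f_r(z)-\mu_t(z))^2\le\sigma_t^2(z)\Big(B^2+\frac1{\eta^2}\sum_{i<t}\big[(R_i-p_i)^2-(1-u_i)(R_i-m_i)^2\big]\Big).
\end{equation}
\end{lemma}

\begin{proof}
Work in the orthogonal sum $\Hk\oplus\R^T$, with $e_1,\dots,e_T$ the standard basis of $\R^T$. Put $\kappa_z=\kappa(z,\cdot)$ and $v_i=\kappa_{z_i}+\eta e_i$. The vectors $v_1,\dots,v_{t-1}$ have Gram matrix $K_t+\eta^2I$, and their inner products with $\kappa_z$ form $k_t(z)$. The component of $\kappa_z$ orthogonal to them is therefore
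\begin{equation}\label{eq:residual}
h_t(z)=\kappa_z-\sum_{i<t}\big[(K_t+\eta^2I)^{-1}k_t(z)\big]_i\,v_i,
\qquad \|h_t(z)\|^2=\langle h_t(z),\kappa_z\rangle=\sigma_t^2(z).
\end{equation}
Since $e_i$ is orthogonal to $\kappa_{z_i},v_1,\dots,v_{i-1}$, Gram--Schmidt turns $v_i$ into $g_i=h_i(z_i)+\eta e_i$, and $\|g_i\|^2=s_i^2+\eta^2=\eta^2/(1-u_i)$. The product of these squared lengths is the Gram determinant, so
\[
\sum_{i\le t}u_i\le\sum_{i\le t}\log\frac1{1-u_i}=\log\det\big(I+\eta^{-2}K_{t+1}\big)\le2\Phi_t.
\]

Now let $\theta=f_r+\eta^{-1}\sum_{i<t}(R_i-p_i)e_i$. Then $\langle\theta,\kappa_z\rangle=f_r(z)$ for all $z$, and $\langle\theta,v_i\rangle=R_i$ for $i<t$. Comparing \eqref{eq:residual} with \eqref{eq:krr} gives
\[
\langle\theta,h_t(z)\rangle=f_r(z)-\mu_t(z),\qquad \langle\theta,g_i\rangle=R_i-m_i\quad(i<t).
\]
If $h_t(z)=0$, both sides of \eqref{eq:bessel} vanish. Otherwise, Bessel's inequality for the orthogonal vectors $h_t(z),g_1,\dots,g_{t-1}$ reads
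\[
\frac{(f_r(z)-\mu_t(z))^2}{\sigma_t^2(z)}+\sum_{i<t}\frac{(1-u_i)(R_i-m_i)^2}{\eta^2}
\le\|f_r\|_\kappa^2+\sum_{i<t}\frac{(R_i-p_i)^2}{\eta^2},
\]
and \eqref{eq:bessel} follows from Assumption~\ref{ass:norm}.
\end{proof}

The sum in \eqref{eq:bessel} does not involve $z$, so only one scalar process remains to be controlled.

\begin{lemma}\label{lem:band}
With probability at least $1-\delta$, for all $t\le T$ and all $z$,
\[
(f_r(z)-\mu_t(z))^2\le\sigma_t^2(z)\Big(B^2+\frac{\Phi_t+\log(1/\delta)}{2\eta^2}\Big).
\]
\end{lemma}

\begin{proof}
Let $q_i=(1-u_i)m_i+u_i/2$. Since $(R_i-\frac12)^2=\frac14$, convexity of the square gives
\[
(R_i-q_i)^2\le(1-u_i)(R_i-m_i)^2+u_i/4.
\]
Hence the $i$th bracket in \eqref{eq:bessel} is at most $X_i+u_i/4$, where
\[
X_i=(R_i-p_i)^2-(R_i-q_i)^2=2(q_i-p_i)(R_i-p_i)-(q_i-p_i)^2.
\]
Let $\F_{i-1}$ be generated by the first $i-1$ rounds and $z_i$. It determines $p_i$ and $q_i$, and $\E[R_i\mid\F_{i-1}]=p_i$ because $a_i'$ is a fresh uniform draw. Hoeffding's lemma with $\lambda=4(q_i-p_i)$ gives $\E[e^{2X_i}\mid\F_{i-1}]\le1$. By Ville's inequality, with probability at least $1-\delta$ we have $\sum_{i<t}X_i\le\frac12\log(1/\delta)$ for all $t\le T$. Substitute this and $\sum_{i<t}u_i/4\le\Phi_t/2$ into \eqref{eq:bessel}.
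\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Work on the event of Lemma~\ref{lem:band}. As $2\eta^2\ge1$, the factor multiplying $\sigma_t^2(z)$ there is at most $\beta_t^2$, so $\lcb_t\le f_r\le\ucb_t$ for all $t\le T$. Let
\[
\Delta=\sup_x\Big(\max_af_r(x,a)-f_r(x,\hat\pi_T(x))\Big)\in[0,1],
\]
so that $\SubOpt(\hat\pi_T)\le L_1\Delta$ by Assumption~\ref{ass:gap}. Fix $n_0<t\le T$. By \eqref{eq:policy},
\[
f_r(x,\hat\pi_T(x))\ge\max_{j\le T}\lcb_j(x,\hat\pi_T(x))\ge\max_a\lcb_t(x,a)\quad\text{for every }x.
\]
The selection rule \eqref{eq:select} then gives
\begin{equation}\label{eq:sandwich}
\Delta\le\max_x\Big(\max_a\ucb_t(x,a)-\max_a\lcb_t(x,a)\Big)\le\ucb_t(z_t)-\lcb_t(z_t)\le2\beta_Ts_t.
\end{equation}
Average the bounds $\Delta^2\le1$ and $\Delta^2\le4\beta_T^2s_t^2$ with weights $u_t$ and $1-u_t$. Since $(1-u_t)s_t^2=\eta^2u_t$, we get
\[
\Delta^2\le(1+4\eta^2\beta_T^2)\,u_t.
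\]
Summing over $n_0<t\le T$ and using $\sum_{t\le T}u_t\le2\Phi_T$ proves \eqref{eq:explicit}.

It remains to read off \eqref{eq:rate}. If $\Phi_T\ge1$, then $\beta_T=O\big((1+B)\sqrt{\Phi_T\log(1/\delta)}\big)$, and we substitute this and $T-n_0\ge T/2$ into \eqref{eq:explicit}. If $\Phi_T<1$, taking all $w_i=z$ in \eqref{eq:phi} shows that $\kappa(z,z)\le(e^2-1)\eta^2/T$. In that case $\Delta\le\sup_zf_r(z)\le B\sup_z\sqrt{\kappa(z,z)}\le3\eta B/\sqrt T$.
\end{proof}

\section{The Dependence on $B$ and $\eta$}\label{app:sharp}

This section is not used in the proof. It shows that the two conventions in Theorem~\ref{thm:main} cannot be dropped.

Both examples have actions $\{+,-\}$, link $\rho(v)=\min\{1,\max\{0,\frac12+v\}\}$, and rewards $r(x,\pm)=\frac12\pm\gamma$ with $0<\gamma\le\frac14$. Thus $f_r=r$ and $L_1=1$. The kernel is the inner product of feature vectors of length at most $1$, any two of which are equal or orthogonal. With $N$ distinct features, $\Phi_t\le\frac N2\log(1+t/\eta^2)$. If the feature of $z$ has length $\ell$ and was queried $m$ times before round $t$, with $S$ wins, then \eqref{eq:krr} becomes
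\begin{equation}\label{eq:diag}
\mu_t(z)=\frac{S}{m+\eta^2/\ell^2}\in[0,1],\qquad \sigma_t^2(z)=\frac{\eta^2}{m+\eta^2/\ell^2}.
\end{equation}

\begin{proposition}
Fix $\eta=1$, $n_0\ge0$ and $\delta\in(0,1)$. There are instances on which Borda-AE with bonus \eqref{eq:beta} always has $\SubOpt(\hat\pi_T)=\frac12$, while $L_1(B+\Phi_T\sqrt{\log(1/\delta)})/\sqrt T$ is arbitrarily small. Hence \eqref{eq:rate} cannot hold with a universal constant.
\end{proposition}

\begin{proof}
Let $d$ be a large multiple of $3$, and take $\X=\{1,\dots,d\}$, $\gamma=\frac14$ and $T=d^3/9$. For orthonormal $b_0,\dots,b_d$, give $(x,+)$ the feature $b_x$ and $(x,-)$ the feature $b_0/d$. Then $\|f_r\|_\kappa^2=(9d+d^2)/16$, so we may take $B=d$. Since $\Phi_T=O(d\log d)$, the quantity in the statement is $O(d^{-1/2}\log d)$, and $2d\le\beta_t\le3d$ for all $t\le T$.

In any run, some $(x,+)$ is queried at most $d^2/9$ times. For this $x$ and all $t\le T$, \eqref{eq:diag} gives
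\[
\lcb_t(x,+)\le1-\frac{2d}{\sqrt{1+d^2/9}}<-3\le\lcb_t(x,-).
\]
So $\hat\pi_T$ chooses the worse action at $x$.
\end{proof}

\begin{proposition}
For every $0<\eta^2<1/2$ there are an instance with $\Phi_T=O(\log T)$ and values $n_0$, $\delta\le1/2$ and $\gamma>0$ such that, with bonus \eqref{eq:beta}, $\Pr(\SubOpt(\hat\pi_T)=2\gamma)>\delta$ for all $T>n_0$. Hence \eqref{eq:rate} fails for every constant independent of $T$.
\end{proposition}

\begin{proof}
Take one context, two orthonormal features and $B=1$. For $c>0$, put $\gamma=c^2$ and $\xi=\frac12+c\eta+2\gamma$. As $c\to0$, the Bernoulli relative entropy $D=\mathrm{KL}(\xi\,\|\,\frac12-\gamma)$ equals $2\eta^2c^2+o(c^2)$. Fix $c$ so small that $\gamma\le\frac14$, $\xi<1$ and $D<c^2$. Let $n_0=2n$ and $\delta=e^{-c^2n}$, with $n$ large.

Generate the successive outcomes of the two actions in advance as independent Bernoulli$(\frac12\pm\gamma)$ sequences, with partial sums $S_m^\pm$. The following three events are independent.
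\begin{enumerate}
\item Exactly $n$ of the initial queries use action $-$. This has probability at least $1/(2n+1)$.
\item $S_n^-\ge\xi n$. By Stirling's formula, this has probability $e^{-Dn+o(n)}$.
\item $S_m^+-m(\frac12+\gamma)\le\eta\sqrt{m(\log m+c^2n)}$ for all $m\ge1$. By the law of the iterated logarithm, the left side is almost surely $o(\sqrt{m\log m})$, so this has probability tending to $1$ as $n\to\infty$.
\end{enumerate}
For large $n$, all three therefore occur with probability greater than $\delta$. Suppose they do. Since $\beta_{2n+1}=(c+o(1))\sqrt n$, the first two events and \eqref{eq:diag} give
\[
\lcb_{2n+1}(-)\ge\xi-c\eta-o(1)>\tfrac12+\gamma.
\]
In any round $t$ preceded by $m\ge1$ queries of $+$, we have $\beta_t^2\ge2\Phi_m+\log(1/\delta)\ge\log m+c^2n$. The third event then gives
\[
\lcb_t(+)=\frac{S_m^+-\beta_t\eta\sqrt{m+\eta^2}}{m+\eta^2}\le\tfrac12+\gamma,
\]
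and this also holds for $m=0$. By \eqref{eq:policy}, $\hat\pi_T$ chooses $-$ for every $T>n_0$.
\end{proof}

The failure for small $\eta$ is caused by the bonus alone. For any $\eta>0$, the proof in Appendix~\ref{app:proof} gives \eqref{eq:explicit} once \eqref{eq:beta} is replaced by $\beta_t^2=B^2+(\Phi_t+\log(1/\delta))/(2\eta^2)$.

\end{document}
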